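# Sparse signal estimation under adaptive sampling: a proof by moments

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Ordin's theorem that Distilled Sensing estimates a sufficiently strong sparse signal with quadratic loss of order $n^{1-2\beta}$. The proof uses one elementary moment bound twice. It covers all $\beta\in(0,1)$ and every choice of the number of experiments for which the conclusion is true.

## 1. Introduction

A sparse vector is usually estimated from observations

$$y_i=\mu_i+\varepsilon_i,\quad i=1,\dots,n, \tag{1}$$

with independent standard normal errors. Most of the sensing effort then goes to zero components. The *Distilled Sensing* algorithm of Haupt, Castro and Nowak [2, 3] samples in stages and moves the effort away from components that appear to be zero. Those papers treat detection and support recovery. Estimation with two stages is studied in [6].

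Ordin [5] used this algorithm to estimate a signal with at most $n^{1-\beta}$ non-zero components with loss $O(n^{1-2\beta})$. The difficulty is that the precision of each measurement is random, since it depends on how many components have survived. The proof in [5], like the analysis in [3], controls this number by applying Hoeffding's inequality at each stage. It then handles the exceptional events in three separate parts of the loss, and uses different arguments for moderate and large amplitudes.

We instead bound the Gaussian tail by a power, so that its average over the random precision becomes a moment of the number of survivors. The rest of the loss is a multiple of the second moment of that number. One moment estimate therefore proves the theorem, with no concentration inequality, no exceptional events and no division by amplitude.

The ingredients are familiar. Malloy and Nowak [4, Theorem 4] compute the survival probability of a zero component exactly and sum the probabilities of a miss over the stages, in a scheme whose precision is not random. Our moment estimate is a weak form of a known bound for Bernoulli sums, and our comparison of a power with an exponential is standard; see [1] for both. All of these steps are proved below.

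## 2. Sampling scheme

The model and the estimator are those of [5]. There are $k\ge2$ experiments, with observations

$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\qquad 
\phi_{ij}=\begin{cases}\mathcal E_j/|I_j|,& i\in I_j,\\ 0,& i\notin I_j,\end{cases} \tag{2}$$

for $i=1,\dots,n$ and $j=1,\dots,k$. The $\varepsilon_{ij}$ are independent and standard normal, with distribution function $\Phi$. A parameter $\delta\in(0,1)$ divides the total energy $n$ as

$$\mathcal E_j=\frac{\delta n}{4}\Big(1-\frac\delta2\Big)^{j-1}\ \ (j\le k-2),\qquad 
\mathcal E_{k-1}=\frac n2\Big(1-\frac\delta2\Big)^{k-2},\qquad \mathcal E_k=\frac n2. \tag{3}$$

The algorithm starts from $I_1=\{1,\dots,n\}$ and retains $I_{j+1}=\{i\in I_j: y_{ij}>0\}$. The estimator is

$$\hat\mu_i=y_{ik}/\sqrt{\phi_{ik}}\ \text{ for } i\in I_k,\qquad \hat\mu_i=0\ \text{ for } i\notin I_k. \tag{4}$$

Write $S=\{i:\mu_i\ne0\}$. For $r>0$, the signal class and the loss function are

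$$\Theta_n(r)=\{\mu\in\mathbb R^n_+:\ |S|\le n^{1-\beta},\ \mu_i\ge r\sqrt{\log n}\text{ for } i\in S\},\qquad 
R(\hat\mu,r)=\sup_{\mu\in\Theta_n(r)}\mathsf E\|\hat\mu-\mu\|^2. \tag{5}$$

The set $I_j$ is independent of the errors of experiment $j$. In particular, given $I_k$, each of its $|I_k|$ components has mean squared error $2|I_k|/n$. Conditioning on $I_k$ and on $I_j$, respectively, we obtain

$$\mathsf E\|\hat\mu-\mu\|^2=\frac2n\,\mathsf E|I_k|^2+\sum_{i\in S}\mu_i^2\,\mathsf P(i\notin I_k), \tag{6}$$

$$\mathsf P(i\in I_j\setminus I_{j+1})=\mathsf E\Big[\mathbb I\{i\in I_j\}\,\Phi\big(-\mu_i\sqrt{\phi_{ij}}\big)\Big]. \tag{7}$$

**Theorem 2.1**
*Let $\delta,\beta\in(0,1)$ and $\gamma\in(0,\delta/4]$. Suppose that the number of experiments $k=k(n)$ satisfies*

$$c:=\liminf_{n\to\infty}\frac{2^k}{n^{\beta}}>0,\qquad \liminf_{n\to\infty}\frac{\mathcal E_{k-2}}{n^{1-\beta}}\ge\gamma. \tag{8}$$

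*Fix $K>2(1+2/c)^2$, where $c=\infty$ is allowed. Then for every $r>\sqrt{2\beta/\gamma}$ and all sufficiently large $n$,*

$$R(\hat\mu,r)<Kn^{1-2\beta}.$$

Theorem 2.1 of [5] is the case $\beta<1/3$, $\gamma=\delta/5$, in which the condition on $r$ reads $r>\sqrt{10\beta/\delta}$. Its statement only asks that $k$ be "large enough". Condition (8) makes this precise without losing generality, for the following reasons.

* A suitable $k$ exists for all $\delta$ and $\beta$. For $k=2+\lceil\beta\log_2n\rceil$ we have $c\ge4$ and $\mathcal E_{k-2}/n^{1-\beta}\ge\frac\delta4(2-\delta)^{\beta\log_2 n}\to\infty$. One may then take $K=5$, where [5] has the constant $6$.
* The proof in [5] takes $k=2+\lceil2\beta\log_bn\rceil$ with a fixed $b\in(1,2)$, and uses the inequality $\mathcal E_j\ge n^{1-\beta}$ for all $j$. Together these imply (8) with $c=\infty$ and $\gamma=\delta/4$.
* If (8) fails for $\gamma=\delta/5$, then the conclusion of the theorem in [5] is false.

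Section 3 justifies the last point. Section 4 proves the theorem and does not depend on Section 3.

## 3. Optimality of the conditions

**Proposition 3.1**
*Let $\delta,\beta\in(0,1)$ and $r>0$. If $R(\hat\mu,r)=O(n^{1-2\beta})$ for a sequence $k=k(n)$, then $\gamma=2\beta/r^2$ is at most $\delta/4$, and (8) holds for this $\gamma$.*

*Proof*
For $\mu=0$ we have $\mathsf E|I_k|=n2^{1-k}$. So (6) and Jensen's inequality give $R(\hat\mu,r)\ge8n/4^k$, whence $c>0$.

Now let $\mu$ have $s=\lfloor n^{1-\beta}\rfloor$ non-zero components, all equal to $m=r\sqrt{\log n}$, and put $L=|S\setminus I_k|$. By (6), $\mathsf EL=O(sn^{-\beta})$. Fix $\theta\in(0,1)$. By Markov's inequality, for large $n$ the event $|S\cap I_{k-2}|\ge\theta s$ has probability at least $1/2$. Summing (7) over $i\in S$, for $j=1$ and for $j=k-2$, gives

$$\mathsf EL\ge s\,\Phi\big(-m\sqrt{\delta/4}\big),\qquad 
\mathsf EL\ge\frac{\theta s}{2}\,\Phi\big(-m\sqrt{\mathcal E_{k-2}/(\theta s)}\big).$$

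Both values of $\Phi$ are therefore $O(n^{-\beta})$. Since $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$, this forces $\delta/4\ge\gamma$ and $\liminf\mathcal E_{k-2}/(\theta s)\ge\gamma$. Let $\theta\uparrow1$. $\square$

If the loss is $O(n^{1-2\beta})$ for every $r>\sqrt{10\beta/\delta}$, then letting $r$ decrease to this value gives (8) with $\gamma=\delta/5$, as claimed.

In particular, $k$ cannot be arbitrarily large. For the $k$ chosen in [5], the ratio $\mathcal E_{k-2}/n^{1-\beta}$ has order $\big(b(1-\delta/2)^2\big)^{\beta\log_bn}$. This tends to zero if $b(1-\delta/2)^2<1$, which always holds when $\delta\ge2-\sqrt2$. In that case a smaller $k$, such as $2+\lceil\beta\log_2n\rceil$, has to be used.

## 4. Loss via moments

*Proof of Theorem 2.1*
Fix $\mu\in\Theta_n(r)$ and call the two terms on the right of (6) $R_1$ and $R_2$. Both will be bounded, uniformly in $\mu$, by means of the following estimate.

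**Proposition 4.1**
*For $1\le j\le k$ and every integer $\ell\ge1$,*

$$\mathsf E|I_j|^\ell\le\big(n^{1-\beta}+n2^{1-j}+\ell\big)^\ell.$$

*Proof*
Put $X_i=1$ for $i\in S$. For $i\notin S$ put $X_i=\mathbb I\{i\in I_j\}=\mathbb I\{\varepsilon_{i1}>0,\dots,\varepsilon_{i,j-1}>0\}$. The $X_i$ are independent, and their sum $N$ satisfies $N\ge|I_j|$ and $\mathsf EN\le n^{1-\beta}+n2^{1-j}$.

Let $Y=X_{i_1}\cdots X_{i_h}$ with $0\le h<\ell$. Then $\mathsf E(YX_i)$ equals $\mathsf EY$ if $i\in\{i_1,\dots,i_h\}$, and equals $\mathsf EY\,\mathsf EX_i$ otherwise. Hence $\mathsf E(YN)\le(\ell+\mathsf EN)\,\mathsf EY$. Summing over $i_1,\dots,i_h$ gives $\mathsf EN^{h+1}\le(\ell+\mathsf EN)\,\mathsf EN^h$, and the claim follows by iteration. $\square$

*Estimation of $R_1$.*

Proposition 4.1 with $\ell=2$ gives

$$R_1\le\frac2n\big(n^{1-\beta}+n2^{1-k}+2\big)^2\le\big(2(1+2/c)^2+o(1)\big)\,n^{1-2\beta}. \tag{9}$$

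*Estimation of $R_2$.*

Set

$$\ell=\lceil\beta\log n\rceil,\qquad m=r\sqrt{\log n},\qquad w_j=\frac{n^{1-\beta}+n2^{1-j}+\ell}{\mathcal E_j},\qquad w=\max_{j<k}w_j.$$

On $x>0$ the function $x^\ell e^{-x}$ is largest at $x=\ell$. Hence for all $t>0$,

$$\Phi(-t)\le e^{-t^2/2}\le e^{-\ell}\,(2\ell/t^2)^\ell\le n^{-\beta}(2\ell/t^2)^\ell.$$

Insert this in (7) with $t^2=\mu_i^2\mathcal E_j/|I_j|$, and apply Proposition 4.1. For $i\in S$ and $j<k$ we get

$$\mu_i^2\,\mathsf P(i\in I_j\setminus I_{j+1})\le n^{-\beta}\mu_i^2\Big(\frac{2\ell w_j}{\mu_i^2}\Big)^{\ell}\le n^{-\beta}m^2\Big(\frac{2\ell w}{m^2}\Big)^{\ell},$$

where the last step uses $\mu_i\ge m$ and $\ell\ge1$. A component outside $I_k$ was discarded at some step $j<k$, so summing over $i$ and $j$ yields

$$R_2\le n^{1-2\beta}\,km^2\Big(\frac{2\ell w}{m^2}\Big)^{\ell}. \tag{10}$$

It remains to bound $w$. By (3) and (8), $k\to\infty$ and $k=O(\log n)$. On $1\le j\le k-2$ the sequence $w_j$ is a sum of two positive geometric sequences, hence convex. Also $w_{k-1}\le w_{k-2}$, because $\mathcal E_{k-1}\ge\mathcal E_{k-2}$. Thus $w=\max(w_1,w_{k-2})$, and

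$$w_1\to\frac4\delta\le\frac1\gamma,\qquad 
w_{k-2}=\frac{n^{1-\beta}+\ell}{\mathcal E_{k-2}}+\frac4\delta(2-\delta)^{3-k}\le\frac1\gamma+o(1).$$

Consequently $\limsup 2\ell w/m^2\le2\beta/(\gamma r^2)<1$. The last factor in (10) is therefore eventually smaller than a fixed negative power of $n$, while $km^2=O(\log^2n)$. So $R_2=o(n^{1-2\beta})$, which together with (9) proves the theorem. $\square$

## 5. Concluding remarks

The loss bound of [5] follows from the moments of $|I_j|$ of orders $2$ and $\lceil\beta\log n\rceil$. The restriction $\beta<1/3$ enters [5] through the separate treatment of large amplitudes. Here those are covered by the inequality $\mu_i^{2-2\ell}\le m^{2-2\ell}$, and the restriction disappears.

When (8) holds with $\gamma=\delta/4$, as it does for $k=2+\lceil\beta\log_2n\rceil$, the theorem needs only $r>\sqrt{8\beta/\delta}$. By Proposition 3.1, no choice of $k$ can lower the constant $8$ for this estimator. In this case the bound also holds at $r=\sqrt{10\beta/\delta}$ itself. Since $\Theta_n(r)$ shrinks as $r$ grows, a single threshold for $n$ then serves all the values of $r$ considered in [5].
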